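\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prog}{\mathrm{prog}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{RODE Without Bounded Iterates:\\ Sharp Complexity of Radial--Directional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radial--directional optimizers train the norm and the direction of a weight matrix by different rules. For RODE, a recent optimizer of this kind, the known guarantee assumes that the radius stays in a fixed interval and that the radial floor never acts, and it bounds the gradient only by a neighborhood that does not vanish under noise. We prove convergence to stationarity for the same recurrence with no assumption on the radius, the floor, or the size of the gradients. Under smoothness, finite variance, and kernel alignment, RODE finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-3})$ steps with exact gradients and $\mathcal O(\epsilon^{-31/5})$ steps with noise. Both exponents are optimal over constant step sizes and momentum: the first for default RODE, and the second for the scalar-damped family covered by the original theorem. In the original interior regime, we obtain the standard $\mathcal O(\epsilon^{-4})$ complexity. Finally, alignment can fail for the implemented kernel, but it always holds if the tangent projection is applied only once.
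\end{abstract}

\section{Introduction}

Several recent optimizers for neural networks separate the scale of a weight matrix from its direction. RODE, proposed by Xu, Qu, Sun, and Zhuo \cite{rode}, keeps
\begin{equation}
W_t=\rho_tU_t,\qquad \rho_t>0,\qquad \|U_t\|=1,
\end{equation}
where norms and inner products are Frobenius throughout. It moves $\rho_t$ by a stochastic gradient step and rotates $U_t$ along a Newton--Schulz transform of the momentum, as in Muon \cite{muon}.

A rotation through an angle $\theta$ moves the weight a distance of about $\rho_t\theta$. The same angle can therefore be unstable at a large radius and almost useless at a small one. The main theorem of \cite{rode} excludes both situations by assuming $\rho_{\min}\le\rho_t\le\rho_{\max}$. It also assumes bounded momentum, bounded radial gradients, regularity of the tangent gradient, and an inactive floor. Its bounds contain the terms $\sigma_\perp^2/\eta_\rho$ and $\sigma_\perp^2/\eta_{\mathrm{dir}}$, where $\sigma_\perp^2$ is the tangent noise variance and $\eta_\rho,\eta_{\mathrm{dir}}$ are the step sizes. These terms grow as the step sizes shrink.

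We remove both the neighborhood and these assumptions, and determine what their removal costs. Our contributions are:
\begin{itemize}
\item In the interior regime of \cite{rode}, we replace the neighborhood by an $\mathcal O(T^{-1/4})$ rate with one sample per step (Theorem~\ref{thm:interior}).
\item Our main result needs no bound on any state and covers the active floor. The complexity is $\mathcal O(\epsilon^{-3})$ without noise and $\mathcal O(\epsilon^{-31/5})$ with noise (Theorem~\ref{thm:global}).
\item We prove matching lower bounds on both exponents, against every choice of constant hyperparameters (Theorem~\ref{thm:lower}).
\item We show that the implemented kernel can point uphill. With a single final projection, alignment is automatic, and our main result then assumes only a smooth lower-bounded loss and finite variance (Appendix~\ref{app:kernel}).
\end{itemize}

\section{Related Work}

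Our results connect the analysis of normalized momentum with that of learned parameter scales.

\paragraph{Normalized and matrix-aware optimizers.}
The minimax complexity of smooth nonconvex optimization has order $\epsilon^{-2}$ with exact gradients \cite{carmon} and $\epsilon^{-4}$ under bounded variance \cite{arjevani}. Cutkosky and Mehta \cite{cm} attain the latter with normalized momentum. We use their splitting of the momentum error into noise and lag, and their observation that skewed noise can send a normalized step uphill. Practical Newton--Schulz iterations are analyzed in \cite{peng,wang}. These methods take additive steps whose length does not scale with the weight norm.

\paragraph{Scale, direction, and manifold methods.}
Gitman et al.\ \cite{gitman} study steps proportional to the weight norm on convex losses. Wu et al.\ \cite{wu} identify the origin as a possible limit of weight normalization and exclude it by starting below the loss at zero. We use the same condition in the last part of Theorem~\ref{thm:global}. Yang and Lai \cite{mcsd} project a steepest-descent direction once onto the tangent space; Lemma~\ref{lem:once} applies their device to RODE.

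\paragraph{Recent radius--direction methods.}
The closest rates are the $\mathcal O(\epsilon^{-4})$ bounds for Muown \cite{muown} and AngularMuown \cite{angular}. The first assumes smoothness of the reparameterized loss along the trajectory and bounds the gradient of that loss. The second concerns an idealized directional update on a fixed manifold. Theorem~\ref{thm:interior} is a counterpart of these results for RODE. Theorems~\ref{thm:global} and~\ref{thm:lower} treat a free radius and assume smoothness only in the original weights, so the reparameterized loss need not be uniformly smooth. We know of no earlier sharp complexity result in this setting.

\section{Method}

We recall the update of \cite{rode} for one matrix and fix the notion of stationarity.

\subsection{Radial and directional updates}

Let $g_t$ estimate $G_t=\nabla f(W_t)$. For a matrix $X$ at step $t$, write $X^\rho=\ip X{U_t}$ and $X^\perp=\cP_tX=X-X^\rho U_t$. From $W_1\ne0$ and $B_0=0$, RODE computes
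\begin{align}
B_t&=\beta\cP_tB_{t-1}+g_t,& M_t&=\cP_tB_t,\nonumber\\
V_t&=\eta_{\mathrm{dir}}\gamma_t\widehat Q_t,& \theta_t&=\|V_t\|,\label{eq:rode}\\
\rho_{t+1}&=\max\{\rho_t-\eta_\rho g_t^\rho,\ \kappa\rho_t\},&
U_{t+1}&=U_t\cos\theta_t-\frac{\sin\theta_t}{\theta_t}V_t.\nonumber
\end{align}
Here $\beta\in[0,1)$, and the floor satisfies $0<\kappa\le1/10$ (the implementation uses $10^{-6}$). As in the theorem of \cite{rode}, the damping $\gamma_t\in[\gamma_{\min},1]$ may be any function of the observations so far, with $\gamma_{\min}>0$. Default RODE has $\gamma_t=1$.

\subsection{Tangent conditioning}

Let $\mathsf p(x)=3.4445x-4.7750x^3+2.0315x^5$ act on singular values. The kernel is $\widehat Q_t=X_K$, where
\begin{equation}
X_0=M_t/\|M_t\|,\qquad X_{k+1}=\cP_t\,\mathsf p(X_k),
\label{eq:ns}
\end{equation}
and $K=5$ by default. If $M_t=0$, then $\widehat Q_t=0$ and $U_{t+1}=U_t$.

\subsection{Stationarity}

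Suppose $\nabla f$ is $L$-Lipschitz. The floor enforces $\rho>0$, so we use the usual projected-gradient residual for that constraint. We call $W_t$ \emph{$\epsilon$-stationary} if
\begin{equation}
|z_t|\le\epsilon\quad\text{and}\quad\|G_t^\perp\|\le\epsilon,
\qquad\text{where } z_t=\min\{G_t^\rho,L\rho_t\}.
\label{eq:stat}
\end{equation}
This gives $\|G_t\|\le\sqrt2\epsilon$ unless $\rho_t\le\epsilon/L$ and $G_t^\rho>\epsilon$. The exception is unavoidable. On $f(W)=\frac12\|W+U_1\|^2$ with exact gradients, RODE never rotates and $\|G_t\|=1+\rho_t$ for all $t$.

\section{Theory}

We assume a Lipschitz gradient, an initial gap at most $\Delta$, noise variance at most $\sigma^2$, and an aligned kernel. Appendix~\ref{app:interior} states these assumptions and treats the interior regime. With tuned parameters it gives
\begin{equation}
\frac1T\sum_{t=1}^T\E(G_t^\rho)^2=\mathcal O(T^{-1/2}),\qquad
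\frac1T\sum_{t=1}^T\E\|G_t^\perp\|=\mathcal O(T^{-1/4}).
\end{equation}

Appendix~\ref{app:global} leaves the radius free. Put $\Lambda=(L\Delta+L^2\rho_1^2)/\epsilon^2$. With any prescribed probability below one, RODE meets \eqref{eq:stat} within
\begin{equation}
\mathcal O\bigl(\Lambda^{3/2}\bigr)\text{ steps if }\sigma=0,\qquad
\mathcal O\Bigl(\frac{\sigma^2}{\epsilon^2}\Lambda^{21/10}\Bigr)\text{ steps if }\sigma\ge\epsilon.
\label{eq:summary}
\end{equation}
If $f(W_1)<f(0)$, the same bounds hold for the full gradient. The proof has three parts. The capped potential $\min\{f(W)-f(0),L\rho^2\}$ absorbs the floor. A square-root transform of the Lyapunov function makes progress comparable across radii. Very near the origin, where the loss barely changes, the angle to $\nabla f(0)$ measures progress.

Appendix~\ref{app:lower} shows that the exponents $3$ and $31/5$ of $1/\epsilon$ in \eqref{eq:summary} cannot be lowered. Appendix~\ref{app:kernel} examines the alignment assumption.

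\section{Discussion}

\paragraph{Why the exponents arise.}
The following balance is informal; the appendices contain the proofs. Take $L=\epsilon=1$. The radius can reach order $\Lambda$, where a rotation has length $s\approx\Lambda\theta$. The loss can also demand a total rotation of order $\sqrt\Lambda$, which takes $\Lambda^{3/2}/s$ steps. Without noise, $s\lesssim1$ suffices. With noise, the best momentum error is about $(s\sigma^2)^{1/3}$. Radial descent must pay for this error at the largest radius, and angular descent must pay for radial noise at radius one:
\[
\eta_\rho\gtrsim s(s\sigma^2)^{1/3},\qquad \eta_\rho^2\sigma^2\lesssim s/\Lambda .
\]
Together these force $s\lesssim\sigma^{-2}\Lambda^{-3/5}$.

\paragraph{Limitations.}
We consider one matrix and constant hyperparameters. Theorem~\ref{thm:global} bounds a hitting time, not a time average. The noisy lower bound uses an adversarial damping in $[1/8,1]$. It shows that our theorem has the best exponent under its hypotheses, but the exact noisy exponent for $\gamma_t\equiv1$ remains open.

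\section{Conclusion}

RODE converges to stationarity without assumptions on its radius or its floor. A free radius has a definite worst-case price: it raises the complexity exponent from $2$ to $3$ with exact gradients, and from $4$ to $31/5$ for the damped family under noise.

\appendix

\section{Convergence in the Interior Regime}
\label{app:interior}

This appendix derives a descent inequality and a tracking bound, both reused in Appendix~\ref{app:global}, and combines them in the interior regime.

\subsection{Notation}

Let $\E_t$ condition on the history before $g_t$ is drawn. A quantity determined by that history is \emph{predictable}. Set
\begin{gather*}
\alpha=1-\beta,\qquad \xi_t=g_t-G_t,\qquad x_t=\|\xi_t\|,\qquad \Gamma=\|\nabla f(0)\|,\\
m_t=\alpha M_t,\qquad e_t=\|m_t-G_t^\perp\|,\qquad h_t=\rho_{t+1}-\rho_t.
\end{gather*}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:1}
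$\nabla f$ is $L$-Lipschitz and $f(W_1)-\inf f\le\Delta<\infty$.
\end{assumption}
\begin{assumption}[Finite variance]\label{as:2}
$\E_t\xi_t=0$ and $\E_t\|\xi_t\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Aligned kernel]\label{as:3}
$\widehat Q_t$ is tangent, $\ip{M_t}{\widehat Q_t}\ge c_{\mathrm{NS}}\|M_t\|$, and $\|\widehat Q_t\|\le q_{\max}$, where $0<c_{\mathrm{NS}}\le q_{\max}$.
\end{assumption}

Assumption~\ref{as:1} takes the place of the descent inequality and the tangent regularity assumed in \cite{rode}. Assumption~\ref{as:3} follows from the nuclear-norm alignment assumed there. With $\theta=\eta_{\mathrm{dir}}q_{\max}$ and $\nu=\gamma_{\min}c_{\mathrm{NS}}/q_{\max}\le1$, it gives
\begin{equation}
\|V_t\|\le\theta,\qquad \ip{m_t}{V_t}\ge\nu\theta\|m_t\|.
\label{eq:align}
\end{equation}

Replacing $f$ by $(L/\epsilon^2)f(\epsilon\,\cdot/L)$ makes $L=\epsilon=1$. It divides $\sigma$ by $\epsilon$, preserves $\theta$ and $\beta$, and changes the radial step size to $a=L\eta_\rho$. The derivations in Appendices~\ref{app:interior} and~\ref{app:global} use these units, in which $\|G_1\|^2\le2\Delta$.

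\subsection{Displacement and descent}

In this subsection and the next, suppose that $\theta\le1$, $\Gamma\le R$, and $\rho_s\le R$ for $s\le t$. Then $\|G_s\|\le2R$. As computed in \cite{rode},
\[
W_{t+1}-W_t=(\rho_{t+1}\cos\theta_t-\rho_t)U_t-\rho_{t+1}\frac{\sin\theta_t}{\theta_t}V_t,
\qquad \|W_{t+1}-W_t\|^2\le h_t^2+\rho_t\rho_{t+1}\theta^2 .
\]
Since $\sin\theta_t/\theta_t\in[\frac12,1]$, \eqref{eq:align} gives
$\frac{\sin\theta_t}{\theta_t}\ip{G_t^\perp}{V_t}\ge\theta(\frac\nu2\|G_t^\perp\|-2e_t)$. Smoothness and $1-\cos\theta_t\le\theta^2/2$ now yield
\begin{equation}
f(W_{t+1})-f(W_t)\le G_t^\rho h_t+\tfrac12h_t^2
+\rho_{t+1}\theta\bigl(-\tfrac\nu2\|G_t^\perp\|+2e_t+2R\theta\bigr).
\label{eq:descent}
\end{equation}

\subsection{Raw-buffer tracking bound}

Let $N_0=0$ and $N_t=\beta\cP_tN_{t-1}+\alpha\xi_t$. Because $\cP_t$ is predictable,
\begin{equation}
\E_t\|N_t\|^2\le\beta^2\|N_{t-1}\|^2+\alpha^2\sigma^2 .
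\label{eq:noise}
\end{equation}
Unrolling the buffer gives $m_t=\cP_tN_t+\alpha\sum_{s\le t}\beta^{t-s}\Pi_{t,s}G_s$, where $\Pi_{t,t}=\cP_t$ and $\Pi_{t,s}=\cP_t\cdots\cP_{s+1}$ for $s<t$. Consecutive projections differ by at most $\theta$ in operator norm, so $\|\Pi_{t,s}-\cP_t\|_{\mathrm{op}}\le(t-s)\theta$. Also $\|G_t-G_s\|\le|\rho_t-\rho_s|+(t-s)R\theta$.

Define $c_{t,1}=\beta^{t-1}$ and $c_{t,s}=\alpha\beta^{t-s}$ for $2\le s\le t$. These weights satisfy
\[
\sum_{s\le k}c_{t,s}=\beta^{t-k}\quad(k\le t),\qquad \sum_sc_{t,s}(t-s)\le1/\alpha .
\]
Subtract $G_t^\perp=(\alpha\sum_s\beta^{t-s}+\beta^t)\cP_tG_t$ from $m_t$, and use $\|G_t\|\le\|G_1\|+\|G_t-G_1\|$ in the $\beta^t$ term. The result is
\begin{equation}
e_t\le\|N_t\|+\beta^t\|G_1\|+\frac{3R\theta}{\alpha}+\sum_{s\le t}c_{t,s}|\rho_t-\rho_s|.
\label{eq:track}
\end{equation}

\subsection{Interior convergence rate}

\begin{theorem}[Interior regime]\label{thm:interior}
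Suppose Assumptions~\ref{as:1}--\ref{as:3} hold, the floor is inactive, and $\rho_{\min}\le\rho_t\le\rho_{\max}$ almost surely. Let $R=\max\{\rho_{\max},\Gamma/L\}$, $\eta_\rho\le\alpha/L$, and $\theta\le1$. Then $A_\rho=\frac1T\sum_{t\le T}\E(G_t^\rho)^2$ and $A_\perp=\frac1T\sum_{t\le T}\E\|G_t^\perp\|$ satisfy
\[
\eta_\rho A_\rho+\nu\rho_{\min}\theta A_\perp
\le52\Bigl(\frac\Delta T+L\eta_\rho^2\sigma^2+R\theta\sigma\sqrt\alpha+\frac{LR^2\theta^2}{\alpha}\Bigr).
\]
For $T\ge\Delta/(LR^2)$, choose $\alpha=\min\{1,\sqrt{L\Delta/(\sigma^2T)}\}$, $\eta_\rho=\alpha/L$, and $R\theta=\sqrt{\alpha\Delta/(LT)}$. Then
\[
A_\rho\le208\,\epsilon_T^2,\qquad A_\perp\le\frac{208R}{\nu\rho_{\min}}\epsilon_T,\qquad
\epsilon_T=\max\Bigl\{\Bigl(\frac{L\Delta}T\Bigr)^{1/2},\Bigl(\frac{L\Delta\sigma^2}T\Bigr)^{1/4}\Bigr\}.
\]
The average of $\E\|G_t^\perp\|^2$ is at most $2LRA_\perp$, so it vanishes as well.
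\end{theorem}

\begin{proof}
Here $h_t=-ag_t^\rho$. Averaging \eqref{eq:descent} gives
\[
\tfrac a2A_\rho+\tfrac\nu2\rho_{\min}\theta A_\perp
\le\frac\Delta T+\frac{a^2\sigma^2}2+2R^2\theta^2+\frac{2R\theta}T\sum_t\E e_t .
\]
Martingale increments are orthogonal, so $\E|\rho_t-\rho_s|\le a\sum_{k=s}^{t-1}\E|G_k^\rho|+a\sigma\sqrt{t-s}$. By \eqref{eq:noise}, $\E\|N_t\|^2\le\alpha\sigma^2$. Inserting both bounds in \eqref{eq:track} and using $a\le\alpha$,
\[
\frac1T\sum_t\E e_t\le2\sigma\sqrt\alpha+\frac{\|G_1\|}{\sqrt{\alpha T}}+\frac{3R\theta}\alpha+\frac a\alpha\sqrt{A_\rho}.
\]
After multiplication by $2R\theta$, Young's inequality bounds the second term by $2\Delta/T+R^2\theta^2/\alpha$ and the fourth by $aA_\rho/4+4R^2\theta^2/\alpha$. Rearranging proves the first claim. With the stated parameters, each of its four terms is at most $\Delta/T$.
\end{proof}

\section{Detailed Global Convergence Proof}
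\label{app:global}

This appendix builds a Lyapunov function that remains valid at the floor. We then count the nonstationary steps and show that the radius is unlikely to escape first.

\subsection{Parameters and stopping time}

In normalized units, $\Lambda=\Delta+\rho_1^2$. Assume $\Lambda\ge1$ and fix $\delta\in(0,1)$. The constants $C,c>0$ depend only on $\nu$, and $\zeta>0$ is sufficiently small in terms of $\nu$. Put $R=\Lambda/(\zeta^2\delta)$ and choose
\begin{equation}
\begin{cases}
\omega=\zeta,\ \text{any }\alpha\in(0,1],&\sigma=0,\\
\omega=\zeta R^{-1/5},\ \alpha=\omega^2/\sigma^2,&\sigma\ge1,
\end{cases}
\qquad \theta=\frac{\alpha\omega}R,\qquad a=\frac{\alpha\omega^2}\zeta .
\label{eq:params}
\end{equation}
In both cases $\omega\le\zeta$ and
\begin{equation}
R^{4/5}\theta\le a\le R\theta=\alpha\omega,\qquad
\omega R\theta=\zeta a,\qquad \alpha\sigma^2\le\omega^2,\qquad a^2\sigma^2\le\zeta^3\theta .
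\label{eq:rel}
\end{equation}
Moreover $\Gamma\le\|G_1\|+\rho_1\le3\sqrt\Lambda$, so $\Gamma\le R$, $\Gamma/\zeta^2\le3R$, and $\Gamma^2/\zeta^2\le9R$.

Let $\tau$ be the first $t$ at which $W_t$ is $1$-stationary, or $\rho_t>R$, or $\|N_{t-1}\|>R$, or $t=T+1$. The event $t<\tau$ is predictable. All one-step estimates below are made on this event, and we often omit the index $t$.

\subsection{Radial estimates at the floor}

For every real $v$,
\begin{equation}
(v-(1-\kappa)\rho)_+\le(v-\rho/2)_+\le v^2/(2\rho).
\label{eq:push}
\end{equation}
Take $v=a(z+\xi^\rho)$. Since $z\le G^\rho$, we have $\rho_{t+1}\le\max\{\rho-v,\kappa\rho\}$. Also $(\rho-v)^2+v^2\ge\rho^2/2\ge\kappa^2\rho^2$. Therefore
\begin{equation}
\rho_{t+1}^2-\rho^2\le-2a\rho(z+\xi^\rho)+4a^2(z^2+x^2).
\label{eq:rho2}
\end{equation}

To measure radial lag, we flatten the radius near zero:
\[
\chi(\rho)=\int_{-\infty}^\rho\min\{1,(v-\zeta)_+/\zeta\}\,dv,\qquad \chi_t=\chi(\rho_t),\qquad w_t=1+\chi_t.
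\]
Then $\rho_t\le w_t\le1+\rho_t$. Convexity and $\chi(2\zeta)=\zeta/2$ give
\begin{equation}
|\rho_t-\rho_s|\le4|\chi_t-\chi_s|+2\zeta\one\{\rho_t<2\zeta\}.
\label{eq:chord}
\end{equation}
Let $I=\one\{z=\rho>\zeta\}$ and $\Delta\chi=\chi_{t+1}-\chi_t$. We claim that
\begin{equation}
-a|z|-a\Gamma I-\frac{a^2x^2}\zeta\ \le\ \Delta\chi+a\chi'(\rho)\xi^\rho\ \le\ a|z|+\frac{a^2x^2}\zeta .
\label{eq:chi}
\end{equation}
Put $\tilde\rho=\max\{\rho-a\xi^\rho,\kappa\rho\}$. If $\rho\le\zeta$, then $\chi(\tilde\rho)=\chi(\rho-a\xi^\rho)$. Otherwise these two values differ by at most $a^2x^2/(2\zeta)$, by \eqref{eq:push}. As $\chi'$ is $1/\zeta$-Lipschitz,
\[
|\chi(\tilde\rho)-\chi(\rho)+a\chi'(\rho)\xi^\rho|\le a^2x^2/\zeta .
\]
The upper bound in \eqref{eq:chi} follows from $\rho_{t+1}\le\tilde\rho+a|z|$. For $\rho>\zeta$, the lower bound follows from $\rho_{t+1}\ge\tilde\rho-a|G^\rho|$ and $|G^\rho|\le|z|+\Gamma I$. For $\rho\le\zeta$, it holds because $\Delta\chi\ge0=\chi'(\rho)$.

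Set $u=\alpha\omega+a|z|+a\Gamma I$. Since $\Delta\chi$ is $a$-Lipschitz in $\xi$, \eqref{eq:chi} at $\xi=0$ also gives $|\Delta\chi|\le u+ax$.

\subsection{Tangent tracking-error dynamics}

Define the predictable quantity $H_t>0$ by
\[
H_t^2=\omega^2+\beta^{t-1}\|G_1\|^2+\|N_{t-1}\|^2+\sum_{s\le t}c_{t,s}(\chi_t-\chi_s)^2 .
\]
Before $\tau$ we have $H\le CR$, and hence $\theta H/\alpha\le C\omega$. By \eqref{eq:track} and \eqref{eq:chord},
\begin{equation}
e_t\le9H+\alpha x+2\zeta\one\{\rho<2\zeta\}.
\label{eq:eH}
\end{equation}

Let $\tilde H$ be $H_{t+1}$ with $\Delta\chi$ replaced by $-a\chi'(\rho)\xi^\rho$. Expand the squares, using $c_{t+1,s}=\beta c_{t,s}$ for $s\le t$ and $a\le\alpha$. This gives
\[
\tilde H^2\le\beta H^2+\alpha\omega^2+2H\ip\ell\xi+2\alpha^2x^2
\]
for a predictable $\ell$ with $\|\ell\|\le2\alpha$. We obtain
\begin{equation}
H_{t+1}\le(1-\alpha/2)H+\ip\ell\xi+u+j,\qquad j=4\min\{\alpha^2x^2/\omega,\ \alpha x\}.
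\label{eq:H}
\end{equation}
Indeed, the first bound on $j$ follows from $\tilde H\le(\tilde H^2+H^2)/(2H)$, Minkowski's inequality, and \eqref{eq:chi}. The second follows from the first at $\xi=0$, because $H_{t+1}$ is $2\alpha$-Lipschitz in $\xi$. Note that $\E_tj\le4\alpha\omega$.

\subsection{Potential-energy inequality}

Define
\[
F_t=\min\{f(W_t)-f(0),\ \rho_t^2\}.
\]
Call a step \emph{ordinary} if the first entry attains the minimum, and \emph{capped} otherwise. Smoothness gives
\begin{equation}
|f(W_t)-f(0)-\rho G^\rho|\le\rho^2/2 .
\label{eq:secant}
\end{equation}
At an ordinary step, $G^\rho\le\frac32\rho$ and so $|z|\le|G^\rho|\le\frac32|z|$. At a capped step, $\rho/2\le z\le\rho$.

Let $y=1$ if the step is ordinary and $\|G^\perp\|>1$, and let $y=0$ otherwise. The \emph{dissipation} is
\[
d=\tfrac a2z^2+\tfrac\nu2\theta\rho y+\theta wH .
\]
If $|z|<1/2$, nonstationarity forces $y=1$ at an ordinary step, while $\rho<1$ at a capped step. Thus
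\begin{equation}
|z|\ge\tfrac12\qquad\text{or}\qquad\theta w\le C(d+\theta).
\label{eq:dich}
\end{equation}
Call a nonnegative random variable \emph{negligible} if its $\E_t$-expectation is at most $C\zeta(d+\theta)$.

\begin{lemma}[Residual terms]\label{lem:neg}
The following are negligible:
\begin{gather*}
\text{(i) }\zeta(\theta+az^2+\theta wH),\qquad \text{(ii) }\omega\theta w,\qquad \text{(iii) }a^2x^2/\zeta,\\
\text{(iv) }\tfrac\theta\alpha Ha|z|,\qquad \text{(v) }\tfrac\theta\alpha w(u+j),\qquad \text{(vi) }\tfrac\theta\alpha(u^2+\alpha^2x^2).
\end{gather*}
\end{lemma}

\begin{proof}
Items (i) and (iii) follow from the definition of $d$ and \eqref{eq:rel}. We have $\omega\theta w\le2\omega R\theta=2\zeta a$. This proves (ii) when $|z|\ge1/2$, and \eqref{eq:dich} proves it otherwise. Item (iv) is at most $\omega\theta H$ if $|z|\le1$, and at most $C\omega az^2$ otherwise.

For (v), use $a|z|\le\alpha\omega(1+z^2)$ and $wI\le2z^2/\zeta^2$. The conditional expectation is then at most $6\omega\theta w+2\zeta az^2+6\omega az^2$. For (vi), $I\le z^2/\zeta^2$ gives $u^2\le C(\alpha^2\omega^2+Ra^2z^2)$. The conditional expectation is then at most $C(\theta\omega^2+\omega a^2z^2)$.
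\end{proof}

At an ordinary step, $F_{t+1}-F_t\le f(W_{t+1})-f(W_t)$, so we may apply \eqref{eq:descent}. We have $h=-ag^\rho+(ag^\rho-(1-\kappa)\rho)_+$ and $|h|\le a|g^\rho|\le2a|z|+ax$. By \eqref{eq:push} and $G^\rho\le\frac32\rho$,
\[
G^\rho h+\tfrac12h^2\le-aG^\rho g^\rho+\tfrac54a^2(g^\rho)^2\le-\tfrac a2z^2-aG^\rho\xi^\rho+3a^2x^2 .
\]
By \eqref{eq:eH} and $R\theta\le H$, the last term of \eqref{eq:descent} is at most
\[
-\tfrac\nu2\theta\rho y+20\theta wH+\bigl[\theta|h|(2+20H+2\alpha x)+2\theta\rho\alpha x+8\zeta^2\theta\bigr].
\]
The bracket is negligible by (i), (ii), (iv), and (vi), since $|z|\le1+z^2$ and $a\sigma\le\alpha\sigma\le\omega$.

At a capped step, $F_{t+1}-F_t\le\rho_{t+1}^2-\rho^2$, and we use \eqref{eq:rho2} with $\rho/2\le z\le\rho$. In both cases there is a predictable $\lambda'$ with $\|\lambda'\|\le4a|z|$ such that
\begin{equation}
F_{t+1}-F_t\le-\tfrac a2z^2-\tfrac\nu2\theta\rho y+20\theta wH+\ip{\lambda'}\xi+\text{negligible}.
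\label{eq:F}
\end{equation}

\subsection{Lyapunov synthesis}

Define
\[
Y_t=F_t+42\,\frac\theta\alpha\,w_tH_t .
\]
Multiplying \eqref{eq:H} by $w_{t+1}=w+\Delta\chi$ and using $|\Delta\chi|\le u+ax$ gives
\[
w_{t+1}H_{t+1}\le(1-\tfrac\alpha2)(wH+H\Delta\chi)+w\ip\ell\xi+w(u+j)+C(u^2+\alpha^2x^2).
\]
Bound $H\Delta\chi$ by the upper estimate in \eqref{eq:chi}, apply (iii)--(vi), and add \eqref{eq:F}. We obtain
\begin{equation}
Y_{t+1}\le Y_t-d_t+\mu_t+\mathcal R_t,\qquad \mu_t=\ip{\lambda_t}{\xi_t}.
\label{eq:Y}
\end{equation}
Here $\mathcal R_t$ is negligible, and $\lambda_t$ is predictable with $\|\lambda_t\|\le C(a|z|+\theta w+a)$. Since $a\sigma^2\le R\theta\sigma^2\le\omega^3$, items (i)--(iii) show that $\mu_t^2$ is negligible too.

Let $Y_*=\inf f-f(0)$ and $n=\E[\tau-1]$. Then $Y_t\ge Y_*$ for all $t$, and $Y_1\le F_1+C\zeta\le Y_*+C\Lambda$. Summing \eqref{eq:Y} and absorbing $C\zeta d_t$ yields
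\begin{equation}
\E\sum_{t<\tau}d_t\le C(\Lambda+\zeta\theta n).
\label{eq:budget1}
\end{equation}

Small radii need a stronger bound. Let $\phi(v)=\int_0^v(1+|s|)^{-1/2}ds$. For all real $v$ and $s$,
\begin{gather*}
|\phi(v+s)-\phi(v)|\le3\sqrt{|s|},\qquad |\phi(v+s)-\phi(v)|\le5\phi'(v)|s|,\\
|\phi(v+s)-\phi(v)-\phi'(v)s|\le\phi'(v)s^2 .
\end{gather*}
The first bound follows by integrating $|s|^{-1/2}$. It implies the second when $|s|>(1+|v|)/2$; otherwise $\phi'\le\sqrt2\phi'(v)$ on the interval. The third holds because $\phi'(v+s)/\phi'(v)$ lies between $(1+|s|)^{-1/2}$ and $(1+|s|)^{1/2}$.

Since $\min\{(\mu+\mathcal R)^2,|\mu+\mathcal R|\}\le4\mu^2+2\mathcal R$, every predictable $v\ge Y_t-d$ satisfies
\[
\E_t\phi(Y_{t+1})\le\E_t\phi(v+\mu+\mathcal R)\le\phi(v)+C\zeta\phi'(v)(d+\theta).
\]
Let $v$ be whichever of $Y_t-d$ and $Y_t-d/2$ has the larger modulus. Then $|v|\ge d/4$, so $\phi'\ge\phi'(v)/\sqrt5$ on $[v,Y_t]$. Hence $\phi(Y_t)-\phi(v)\ge d\phi'(v)/5$. Summing, and using $|v|\le|Y_t|+d$ and $\phi(Y_1)-\phi(Y_*)\le C\sqrt\Lambda$, we get
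\begin{equation}
\E\sum_{t<\tau}\frac{d_t}{\sqrt{1+|Y_t|+d_t}}\le C(\sqrt\Lambda+\zeta\theta n).
\label{eq:budget2}
\end{equation}

\subsection{Counting nonstationary steps}

Put $r=\nu/20$ and $\mathcal B=\sqrt\Lambda/\theta+\zeta n$. Assign each $t<\tau$ to the first class below that applies.

\paragraph{Class 1: $|z|\ge r/2$.}
Here $d\ge ca\ge c\sqrt\Lambda\,\theta$. By \eqref{eq:budget1}, the expected number of such steps is at most $C\mathcal B$.

\paragraph{Class 2: $\rho\ge r$.}
Since $z<\rho/2$, the step is ordinary and $y=1$. Thus $d\ge\nu\theta\rho/2$. From \eqref{eq:secant} and $\theta H/\alpha\le C$, we get $1+|Y_t|\le C\rho^2$. The summand in \eqref{eq:budget2} increases with $d$, so it is at least $c\theta$. The expected count is at most $C\mathcal B$.

\paragraph{Class 3: $9H+\alpha x>r/2$.}
Sum \eqref{eq:H}, using $|z|\le1+z^2$ and $I\le z^2/\zeta^2$:
\[
\E\sum_{t<\tau}H_t\le\frac2\alpha\Bigl(H_1+\E\sum_{t<\tau}(u_t+j_t)\Bigr)
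\le C\Bigl(\frac{\sqrt\Lambda}\alpha+\omega n+\frac{\sqrt\Lambda}{\alpha\zeta^2}\E\sum_{t<\tau}d_t\Bigr)\le C\mathcal B.
\]
The last step uses \eqref{eq:budget1} and $1/(\alpha\zeta^2)\le\omega/(\theta\Lambda)$. Since $\E_t[\alpha x]\le\omega$, the expected count is at most $C\mathcal B$.

\paragraph{Class 4: all remaining steps.}
Here $\rho<r$, $\|G^\perp\|>1$, and $e_t\le r$ by \eqref{eq:eH}. Let $Z=\cP_t\nabla f(0)$. Then $\|Z\|\ge1-r$ and $\|Z-m_t\|\le2r$, so \eqref{eq:align} gives $\ip Z{V_t}\ge\nu\theta\|Z\|/2$. The class is empty if $\Gamma=0$. Otherwise let $\psi_t\in[0,\pi]$ be the angle between $U_t$ and $\nabla f(0)$. Since $\Gamma\theta\le\zeta$,
\[
\Gamma(\cos\psi_t-\cos\psi_{t+1})\ge\nu\theta\|Z\|/4-\Gamma\theta^2/2\ge\nu\theta\|Z\|/5 .
\]
Between $\psi_t$ and $\psi_{t+1}$ we have $\Gamma\sin\psi\le\|Z\|+\Gamma\theta\le2\|Z\|$. The mean value theorem gives $\psi_{t+1}-\psi_t\ge\nu\theta/10$. Any other step lowers $\psi$ by at most $\theta$. Hence $\nu/10$ times the size of Class 4 is at most $\pi/\theta$ plus the total size of the other classes.

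Adding the four counts gives $n\le C\mathcal B$. For small $\zeta$, this and \eqref{eq:budget1} imply
\begin{equation}
n\le C\sqrt\Lambda/\theta,\qquad \E\sum_{t<\tau}(d_t+\theta)\le C\Lambda .
\label{eq:count}
\end{equation}

\subsection{Global complexity}

\begin{theorem}[Convergence without bounded states]\label{thm:global}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold. Let $\delta\in(0,1)$ and $\Lambda=(L\Delta+L^2\rho_1^2)/\epsilon^2\ge1$. With the constant parameters \eqref{eq:params}, RODE has an $\epsilon$-stationary iterate among its first $T$ with probability at least $1-\delta$, whenever
\[
T\ge\frac{C_\nu}{\delta^2(1-\beta)}\,\Lambda^{3/2}\quad(\sigma=0),\qquad
T\ge\frac{C_\nu}{\delta^{13/5}}\,\frac{\sigma^2}{\epsilon^2}\,\Lambda^{21/10}\quad(\sigma\ge\epsilon).
\]
Here $C_\nu$ depends only on $\nu$. Suppose also that $b=(f(0)-f(W_1))/(\Delta+L\rho_1^2)>0$. If $\zeta$ and $C_\nu$ may depend on $b$ and $\delta$ as well, the same conclusion holds with $\|\nabla f(W_t)\|\le\sqrt2\epsilon$.
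\end{theorem}

\begin{proof}
By \eqref{eq:count}, $\Pr(\tau=T+1)\le n/T\le\delta/4$ once $T\ge C\sqrt\Lambda/(\delta\theta)$. Substituting \eqref{eq:params} gives the stated horizons.

Next, $a\rho|z|\le CR(d+\theta)$. This is immediate if $|z|\ge1/2$, and otherwise follows from $a\le R\theta$ and \eqref{eq:dich}. Summing \eqref{eq:rho2} therefore gives $\E\rho_\tau^2\le CR\Lambda$. By \eqref{eq:noise},
\[
\E\|N_{\tau-1}\|^2\le\alpha^2\sigma^2n\le R\theta n\le CR\Lambda .
\]
The two escape events thus have total probability at most $C\Lambda/R=C\zeta^2\delta\le\delta/4$. Outside these three events, $W_\tau$ is stationary and $\tau\le T$.

Finally, suppose $W_\tau$ is stationary but $|G_\tau^\rho|>1$. Then $G_\tau^\rho>\rho_\tau$, so \eqref{eq:secant} gives $Y_\tau>0$. On the other hand, $Y_1\le-b\Lambda+C\zeta$. By \eqref{eq:Y} and \eqref{eq:count},
\[
\E(Y_\tau+b\Lambda)_+\le C\zeta+\Bigl(\E\sum_{t<\tau}\mu_t^2\Bigr)^{1/2}+\E\sum_{t<\tau}\mathcal R_t\le C\sqrt\zeta\,\Lambda .
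\]
Hence $\Pr(Y_\tau>0)\le C\sqrt\zeta/b$, which is at most $\delta/4$ for small $\zeta$.
\end{proof}

A noise level $0<\sigma<\epsilon$ is covered by using $\epsilon$ as its upper bound.

\section{Matching Lower Bounds}
\label{app:lower}

This appendix constructs a hard instance for each range of hyperparameters. All instances have the same dimension and starting point.

\subsection{Notation and algorithmic equations}

We use one-column matrices. Then $\widehat Q_t=\mathsf p^{\circ K}(1)M_t/\|M_t\|$, so Assumption~\ref{as:3} holds with $c_{\mathrm{NS}}=q_{\max}$, and $V_t=\gamma_t\theta M_t/\|M_t\|$. As in \cite{rode}, let $\theta\le\pi/4$. Write $a=\eta_\rho$.

Let $D$ be large and $N=\lfloor D/46^2\rfloor$. Start at $W_1=(\sqrt D,0,\dots,0)\in\R^{N+1}$, with coordinates indexed from $0$. Every instance will have an $\mathcal O(1)$-Lipschitz gradient, initial gap $\mathcal O(D)$, and variance $\mathcal O(D)$, with absolute constants. Call a point \emph{bad} if $|\min\{G^\rho,\rho\}|>1$ or $\|G^\perp\|>1$. Unless stated otherwise, $\gamma_t=1$ and gradients are exact.

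Three instances depend only on the first two coordinates, with polar form $(\rho,\varphi)$. Their iterates stay in that plane. Identify tangent vectors with scalars, positive toward increasing $\varphi$. Then \eqref{eq:rode} becomes
\begin{equation}
\vartheta_t:=\varphi_{t+1}-\varphi_t=-\gamma_t\theta\operatorname{sign}M_t,\qquad
M_{t+1}=\beta(M_t\cos\vartheta_t-g_t^\rho\sin\vartheta_t)+g_{t+1}^\perp .
\label{eq:planar}
\end{equation}
Radial profiles are extended to unspecified intervals with bounded first and second derivatives, and are constant near $\rho=0$. Fix a smooth function $b$ supported in $(-\frac12,\frac12)$ with $b(0)=0$ and $b'(0)=1$.

\subsection{Exact gradients}

\begin{lemma}[Small angles]\label{lem:chain}
For some instance, the first $\Omega(\sqrt D/\theta)$ iterates are bad.
\end{lemma}

\begin{proof}
For $x\in\R^N$, let $\prog_s(x)$ be the largest $i$ with $|x_i|>s$, or $0$ if there is none. The chain $\Phi:\R^N\to\R$ of Carmon et al.\ \cite{carmon} has the following properties \cite[Lemma 2]{arjevani}:
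\begin{itemize}
\item $\nabla\Phi$ is $152$-Lipschitz and $\|\nabla\Phi\|_\infty\le23$;
\item $\prog_0(\nabla\Phi(x))\le\prog_{1/2}(x)+1$;
\item $|\nabla_i\Phi(x)|>1$ for $i=\prog_1(x)+1$, provided $i\le N$.
\end{itemize}
In particular $\|\nabla\Phi\|\le\sqrt D/2$. Take a smooth cutoff $c_0$, supported in $[\frac12,2]$ and equal to one near $1$, and set
\[
f(W)=2c_0\bigl(\|W\|/\sqrt D\bigr)\Bigl[\Phi\bigl(\sqrt D\,W_{1:N}/\|W\|\bigr)-\Phi(0)\Bigr].
\]
The bracket is at most $D/2$ in modulus, so the chain rule gives the required smoothness and gap.

On the sphere $\rho=\sqrt D$ we have $G^\rho=0$ and $G=2\cP(0,\nabla\Phi)$. The radius therefore never changes. If $i=\prog_1+1\le N$, the $i$th coordinate of $W$ is at most one in modulus, so $|G_i|>2(1-\frac12)=1$.

Let $t_i$ be the first time that $\prog_{1/2}\ge i$. By induction on time, all coordinates of $W_{t_i}$ beyond $i$ vanish. Each step has length at most $\sqrt D\theta$, so $t_{i+1}-t_i\ge1/(2\sqrt D\theta)$. All iterates before $t_N\ge N/(2\sqrt D\theta)$ are bad.
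\end{proof}

\begin{lemma}[Large steps]\label{lem:large}
If $a\ge1/2$ or $\theta\ge1/D$, then for some instance every iterate is bad.
\end{lemma}

\begin{proof}
If $a\ge1/2$, take $f=-2\sum_{i\ge0}b(\|W\|-\sqrt D-2ai)$. Every iterate has $G^\rho=-2$.

Now let $a<1/2$ and $\theta\ge1/D$. Take
\[
f=u(\rho)+c(\rho)\bigl[b(\rho\varphi)-b(\rho(\varphi+\theta))\bigr],\qquad \varphi\in(-\pi,\pi].
\]
Here $u'=-\min\{2,(D+4-\rho)_+\}$ for $\rho\ge\sqrt D$. The factor $c$ equals $(\rho-D)_+^2$ up to $D+4$ and vanishes beyond $D+5$. On the rays $\varphi=0$ and $\varphi=-\theta$, we have $G^\rho=u'(\rho)$, while $G^\perp$ equals $c(\rho)$ and $-c(\rho)$ respectively. Both rays are bad for $\sqrt D\le\rho\le D+4$, and on them the radius increases and stays below $D+4$.

It remains to show that the iterates stay on these rays. There is no rotation until $\rho_t>D$. Put $k_t=c(\rho_t)+\beta|u'(\rho_{t-1})|\sin\theta$. Then $k_{t+1}\ge k_t$. This is clear if $\rho_t\le D+2$, and otherwise
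\[
c(\rho_{t+1})-c(\rho_t)\ge4a|u'(\rho_t)|\ge2a|u'(\rho_{t-1})|\ge|u'(\rho_{t-1})|-|u'(\rho_t)|.
\]
At the first time with $\rho_t>D$, we have $0<M_t\le k_t$. Inductively, if $0<|M_t|\le k_t$ and the step leads to the other ray, then \eqref{eq:planar} gives
\[
-M_{t+1}\operatorname{sign}M_t=k_{t+1}-\beta|M_t|\cos\theta\in(0,k_{t+1}].
\]
So the iterates alternate between the two rays.
\end{proof}

\subsection{Radial noise near the origin}

Fix $\iota\in(0,1/10)$. From now on, $a<1/2$ and $\theta<1/D$. All $o(1)$ terms tend to zero as $D\to\infty$, uniformly in the hyperparameters.

\begin{lemma}[Radial jumps]\label{lem:jump}
If $\min\{a,a^2D\}\ge\theta D^\iota$, then for some noisy instance the first $D^4$ iterates are bad with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Take $f=u(\rho)+c_1(\rho)\cos\varphi+c_2(\rho)\sin\varphi$, with the following profiles.
\begin{itemize}
\item On the inner well $[1,3]$, $u=(\rho-2)^2$ and $c_1=20$. The support of $c_1$ lies in $(\frac12,4)$.
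\item On the outer well $[5,7]$, $u=(\rho-6)^2$ and $c_2=20$. The support of $c_2$ lies in $(4,30)$.
\item For $\rho\ge7$, $|c_2'|\le1$ and $u'=2+|c_2'|$.
\end{itemize}
For $\rho\ge7$ we have $2\le G^\rho\le4$, so the iterates are bad until they land in the outer well. They rotate only during the last $\mathcal O(1/a)$ of these steps, and arrive with $\varphi=\mathcal O(\theta/a)=o(1)$.

Call the outer well \emph{correct} when $|\cos\varphi|\ge|\sin\varphi|$, and the inner well correct otherwise. Let $Z_t$ be independent Bernoulli variables of mean $p=\frac12\min\{a,a^2D\}$. In an incorrect well, add the radial noise $\pm4(Z_t-p)/a$, with the plus sign in the outer well. Its variance is at most $8D$. The offset $v\in[-1,1]$ from the center of the well becomes $(1-2a)v$ or $(1-2a)v\pm4p$, and so stays in $[-1,1]$. In an incorrect well, the iterate switches wells exactly when $Z_t=1$. The floor never acts.

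Let $n=\lfloor1/(4\theta)\rfloor$. With probability at least $1-D^4e^{-pn}=1-o(1)$, every $n$ consecutive times up to $D^4$ include one with $Z_t=1$. A well is correct when it is entered, so on this event the occupied well was correct at some time in the last $n$ steps. The angle has since moved by at most $1/4$. Hence $|G^\perp|\ge\frac{20}7(2^{-1/2}-\frac14)>1$.
\end{proof}

\subsection{Uphill rotation at a large radius}

\begin{lemma}[Circulation]\label{lem:circ}
Suppose $\theta>D^{-13/5+5\iota}$ and $\min\{a,a^2D\}<\theta D^\iota$. For some noisy instance and some damping in $[1/8,1]$, the first $D^4$ iterates are bad with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The hypotheses give $a/\theta\le D^{4/5-2\iota}$. Set $\mu=D^{-1/5}$, and let $k$ be the least even integer above $\min\{D^{6/5},D^{-1/10}/\theta\}$. Then
\begin{equation}
D^{9/10}\le k\le2D/\mu,\qquad D^{-7/5+5\iota}\le k\theta=o(1).
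\label{eq:k}
\end{equation}

\emph{The objective.} We combine a ripple that climbs on average with two short cliffs. Let $h$ be $2\pi$-periodic, equal to $-\sin$ on $[0,\pi]$ and to $-2\sin$ on $[\pi,2\pi]$. Then $\int_0^\pi h(ks)\,ds=1$. Fix a smooth $J_0\ge0$, supported in $(0,1)$, with integral one and with $J_0\ge3$ on some interval $\mathcal I$. Let $J$ be $\pi$-periodic and equal to $J_0(\cdot/\mu)$ on $[0,\pi]$. Then
\[
v(\varphi)=D\int_0^\varphi\bigl(\mu h(ks)-J(s)\bigr)\,ds
\]
is $\pi$-periodic, with $v=\mathcal O(\mu D)$, $v'=\mathcal O(D)$, and $v''=\mathcal O(D^2)$.

Let $S$ be $2\pi$-periodic. It rises from $0$ to $4$ on $\mu\mathcal I$, falls back on $\pi+\mu\mathcal I$, and is otherwise constant, with $S'=\mathcal O(\mu^{-1})$ and $S''=\mathcal O(\mu^{-2})$. Call these two intervals the \emph{transition arcs}. Take
\[
f=u(\rho)+c_0\Bigl(1+\frac{\rho-D}{\mu D}\Bigr)\bigl[v(\varphi)+(\rho-D)S(\varphi)\bigr].
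\]
Here $c_0$ is the cutoff of Lemma~\ref{lem:chain}, $u'=-2$ on $[\sqrt D,2D]$, and $u$ is constant beyond $2D+1$. The gap is $\mathcal O(D)$. The quantities $f_{\rho\rho}$, $f_{\rho\varphi}/\rho$, $f_{\varphi\varphi}/\rho^2$, $f_\rho/\rho$, and $f_\varphi/\rho^2$ are all $\mathcal O(1)$, which gives smoothness.

On the annulus $\mathcal A=\{|\rho-D|\le D^{4/5-\iota}\}$,
\[
G^\rho=S-2,\qquad \rho G^\perp=D\mu h(k\varphi)-DJ+(\rho-D)S' .
\]
The last term is $o(D)$ and vanishes off the transition arcs. Hence $G^\perp\le-2$ on those arcs and $|G^\rho|=2$ elsewhere. So all of $\mathcal A$ is bad, and throughout $\mathcal A$,
\begin{equation}
G^\perp\le(D/\rho)\,\mu h(k\varphi)\le3\mu .
\label{eq:ripple}
\end{equation}
On the ray $\varphi=0$ we have $G^\rho=-2$ and $G^\perp=0$. With exact gradients, the iterates follow this ray and reach $\rho\in[D,D+1]$ at a time $t_0$, with zero tangent momentum. We will add only tangential noise, so the term $g_t^\rho\sin\vartheta_t$ in \eqref{eq:planar} is at most $2\theta$ in modulus.

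\emph{Radial control.} Lift $\varphi$ to $\R$. \emph{Leg $i$} consists of the times $t\ge t_0$ at which $\max_{s\le t}\varphi_s\in[i\pi,(i+1)\pi)$. Each leg gets a speed factor $\lambda\in\{\frac12,1\}$. We prove below that, with probability $1-o(1)$, the following holds while the iterates stay in $\mathcal A$.
\begin{quote}
$(*)$ A leg takes $(1+o(1))\Theta/(\lambda\theta)$ steps, where $\Theta\in\{\pi,5\pi/2\}$ is the same for all legs. At all but $o(1/\theta)$ of these steps, $G^\rho=2$ on even legs and $G^\rho=-2$ on odd legs.
\end{quote}
At the start of each even leg, choose the factors of that leg and the next. Take $(\frac12,1)$ if $\rho\ge D$, and $(1,\frac12)$ otherwise. By $(*)$, the net radial motion over the pair is directed toward $D$, and its total variation is $\mathcal O(a/\theta)$. By induction, $|\rho-D|\le1+\mathcal O(a/\theta)=o(D^{4/5-\iota})$, so the iterates do not leave $\mathcal A$. It remains to prove $(*)$.

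\emph{Long memory: $\alpha\le D^{-\iota}k\theta$.} At time $t_0$ only, add noise equal to $-1$ with probability $1-1/D$ and to $D-1$ otherwise. Its variance is $D-1$. Assume the first outcome. Use $\gamma_t=\lambda/4$ when $k\varphi_t\bmod2\pi\in[0,\pi)$, and $\gamma_t=\lambda$ otherwise.

Suppose $M\le-\mu$ at the first step in a period of the ripple, as is true at $t_0$. Crossing the period forward takes $\mathcal O(1/(k\theta))$ steps. Over this many steps, every product of the factors $\beta\cos\vartheta_t$ in \eqref{eq:planar} is $1-o(1)$, and the radial terms total $\mathcal O(1/k)=o(\mu)$. By Riemann sums, the values $\mu h(k\varphi_t)$ over the first and second halves of the period add up to
\[
-(8+o(1))\frac{\mu}{\lambda k\theta}\qquad\text{and}\qquad(4+o(1))\frac\mu{\lambda k\theta}.
\]
The negative terms come first. By \eqref{eq:ripple} and induction on the steps, $M$ stays negative throughout the period. Since $k\theta=o(1)$, it is at most $-\mu$ at the first step of the next period. The motion is therefore always forward. The transition arcs take $\mathcal O(\mu/\theta)$ steps, so $(*)$ holds with $\Theta=\frac\pi2(4+1)$.

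\emph{Short memory: $\alpha>D^{-\iota}k\theta$.} Use $\gamma_t=\lambda$. From $t_0$ on, add the noise $5\mu(Z_t/p-1)$, where the $Z_t$ are independent Bernoulli variables of mean $p=\alpha D^{-\iota}$. By \eqref{eq:k}, $p\ge D^{-7/5}$, so the variance is at most $25D$. Equations \eqref{eq:planar} and \eqref{eq:ripple} give
\[
M_t\le\beta(M_{t-1})_+-\mu+5\mu Z_t/p .
\]
Hence $M_t\le5\mu/(p\alpha)$ always. It follows that $M_t<0$ unless $Z_s=1$ at one of the last $n_0=\lceil\alpha^{-1}\log(6/(p\alpha))\rceil$ times.

Let $n_1=\lceil D^{-1/2}/\theta\rceil$. By \eqref{eq:k}, $n_0\le n_1$ and $pn_1\ge D^{2/5-2\iota}$. Also $pn_0=\mathcal O(D^{-\iota}\log D)$. By the Chernoff and union bounds, with probability $1-o(1)$ every window of $n_1$ times up to $D^4$ has at most $2pn_1$ successes. Each window then has at most $4pn_1n_0=o(n_1)$ steps that fail to move forward. A window inside a leg advances $\varphi$ by $(1-o(1))\lambda\theta n_1$. Every window has a positive advance, so $\varphi$ stays within $n_1\theta=o(1)$ of its running maximum. Thus $(*)$ holds with $\Theta=\pi$.
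\end{proof}

\subsection{Sharpness of the exponents}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $C_0\ge1$ and $c>0$ with the following property. Fix $\iota\in(0,1/10)$ and let $\epsilon$ be sufficiently small. Take any $\eta_\rho>0$, $\beta\in[0,1)$, and $\theta\in(0,\pi/4]$. Among problems satisfying Assumptions~\ref{as:1}--\ref{as:3} with $L=\Delta=C_0$ and $\rho_1=1$:
\begin{enumerate}
\item there is one with $\sigma=0$ on which default RODE has no $\epsilon$-stationary iterate among its first $c\epsilon^{-3}$;
\item there is one with $\sigma^2=C_0$, together with a damping in $[1/8,1]$, on which RODE has no $\epsilon$-stationary iterate among its first $c\epsilon^{-31/5+10\iota}$, with probability at least $0.9$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $D=\epsilon^{-2}$ and replace each instance by $\epsilon^2f(\cdot/\epsilon)$, scaling its noise by $\epsilon$. This preserves the hyperparameters and the smoothness constant. It makes $\rho_1=1$ and the gap and variance $\mathcal O(1)$. Since $L\ge1$, bad points become points that are not $\epsilon$-stationary.

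Lemma~\ref{lem:large} proves both claims unless $a<1/2$ and $\theta<1/D$. In that range, Lemma~\ref{lem:chain} gives $\Omega(D^{3/2})$ bad iterates, which proves the first claim. If $\theta\le D^{-13/5+5\iota}$, it gives $\Omega(D^{31/10-5\iota})$ bad iterates. Otherwise Lemma~\ref{lem:jump} or Lemma~\ref{lem:circ} applies. This proves the second claim.
\end{proof}

\section{Alignment of the Newton--Schulz Kernel}
\label{app:kernel}

This appendix shows that Assumption~\ref{as:3} is a real restriction on \eqref{eq:ns}, and that dropping the intermediate projections removes it.

\begin{lemma}[Repeated projection can give ascent]
For all large $n$, there are orthonormal $U,M\in\R^{(n+2)\times(n+2)}$ for which \eqref{eq:ns} gives $\ip M{X_5}<0$.
\end{lemma}

\begin{proof}
Identify $(x,y,z)$ with $\mathrm{diag}(x,y,zn^{-1/2}I_n)$. Take $U=(1,2,2)/3$ and $M=(2,0,-1)/\sqrt5$. Let $A=3.4445$ and $\mathsf r(x)=\mathsf p(x)-Ax$. As $n\to\infty$, $\sqrt n\,\mathsf p(z/\sqrt n)\to Az$ locally uniformly. The five iterates therefore converge to those of
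\[
x'=Ax+\tfrac89\mathsf r(x)-\tfrac29\mathsf r(y),\qquad
y'=Ay-\tfrac29\mathsf r(x)+\tfrac59\mathsf r(y),\qquad z'=-\tfrac12x'-y'.
\]
Direct evaluation gives the following rounded values of $(x_k,y_k)$ for $k=1,\dots,4$:
\[
(1.0775,\,0.5008),\quad(1.1435,\,2.0992),\quad(-7.463,\,29.40),\quad(-9.93\times10^6,\,2.47\times10^7).
\]
Since $M$ is tangent, $\ip M{X_5}\to(2\mathsf p(x_4)-Az_4)/\sqrt5<-10^{35}$.
\end{proof}

\begin{lemma}[One projection is always aligned]\label{lem:once}
The kernel $\widehat Q_t=\cP_t\,\mathsf p^{\circ K}(M_t/\|M_t\|)$ satisfies Assumption~\ref{as:3} in every dimension, with $c_{\mathrm{NS}}=0.63^K$ and $q_{\max}=3.45^K$.
\end{lemma}

\begin{proof}
The polynomial $\mathsf p$ maps $[0,1.21]$ into itself and satisfies $0.63x\le\mathsf p(x)\le3.45x$ there; scalar bounds of this kind also underlie \cite{peng,wang}. Let $s_i$ be the singular values of $M_t/\|M_t\|$, so that $\sum_is_i^2=1$. Because $M_t$ is tangent,
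\[
\ip{M_t}{\widehat Q_t}=\|M_t\|\sum_is_i\,\mathsf p^{\circ K}(s_i)\ge0.63^K\|M_t\|.
\]
Projection does not increase norms, so $\|\widehat Q_t\|\le3.45^K$.
\end{proof}

With this kernel, Theorem~\ref{thm:global} needs only Assumptions~\ref{as:1} and~\ref{as:2}, and its constants do not depend on the dimension. The two kernels agree on one-column matrices, so Theorem~\ref{thm:lower} applies to both.

\end{document}
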